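# Nonparametric Completion of Sparse Tensors with Informative Entry Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse tensor models such as NEST let one set of node embeddings decide both which entries exist and what values they take. We determine how many entries this coupling saves a polynomial-time algorithm. We fix the order $K$ and the embedding dimension $R$, and study a family of index distributions that interpolates between the two NEST models. Entries are i.i.d., values are bounded, and the goal is to predict a new value as well as the best Lipschitz function of the unknown embeddings. With $M$ nodes per mode and a known coupling strength $\kappa\in[0,1]$, any fixed excess squared error is attainable in polynomial time from
$$O\Big(\min\big\{M^{K/2},\ \max\big(M\kappa^{-4},\,M^{(R-1)/2}\big)\big\}\Big)$$
entries. No incoherence, separation or identifiability is needed. Under the noisy XOR hypothesis, the exponent of $M$ is optimal whenever $\kappa$ is zero or a power of $M$. Both results follow from a formula that allows a different size and coupling in every mode. Under full coupling, the exponent therefore stops growing with the order. Under the stick-breaking prior of the fully coupled model, with large concentration $\beta$, $O(\beta)$ entries suffice.

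## 1. Introduction

Records of interactions among several kinds of objects form tensors, and usually very few of the possible entries exist. A decomposition is useful only if it can be learned from those few entries. For a $K$-mode tensor with $M$ nodes per mode, order $M$ noisy entries carry enough information. Yet when the indices are sampled uniformly, the known efficient algorithms need about $M^{K/2}$ entries in the worst case. Barak and Moitra (2016) gave evidence that this gap is inherent.

Tillinghast and Zhe (2021) argued that the indices of the present entries are themselves data. Their method, NEST, has two versions. In Model-I, one coordinate of each embedding generates the indices. In Model-II, all coordinates do. They found that Model-II generally predicts values better. The theory for these models describes how sparse the sampled tensors are, but not whether such tensors can be learned.

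It is not clear that the indices must help. They need not identify the embeddings, and in Model-II the embeddings can vary while the indices are exactly uniform. We show that this can happen in at most $R-1$ modes at once, whatever the order. The reason is that the parts of the embeddings missed by pairwise co-occurrence counts are orthogonal across modes, and they all lie in a space of dimension $R-1$. An algorithm has to pay the usual square-root cost only on these few modes.

We develop this observation into an explicit sample size $N^*$ for arbitrary mode sizes and coupling strengths. With $K$ and $R$ fixed, a constant multiple of $N^*$ entries lets a polynomial-time algorithm compete with every Lipschitz link, even when the bounded values follow no model (Theorem 3.1). When the sizes and couplings scale polynomially, an efficient algorithm with a smaller exponent would refute the noisy XOR hypothesis (Theorem 3.2). For equal mode sizes, the worst-case exponent is thus $K/2$ in Model-I and $\max\{2,\min(K,R-1)\}/2$ in Model-II, under that hypothesis.

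## 2. Background

**Sparse Tensor Models.** An entry has an index $\mathbf i=(i_1,\dots,i_K)$ and a value $y$. In Model-II of NEST, node $j$ of mode $k$ has sociabilities $\omega^k_{j1},\dots,\omega^k_{jR}\ge0$, with $\sum_j\omega^k_{jr}=1$. Indices are drawn independently from
$$P(\mathbf i)=\frac1R\sum_{r=1}^R\prod_{k=1}^K\omega^k_{i_kr}.\tag{1}$$
The value is a noisy nonlinear function, the *link*, of the sociabilities of the $K$ nodes. In Model-I, each node has one sociability and $R-1$ intrinsic coordinates. The intrinsic coordinates affect only the values.

**Noisy XOR.** Let $\mathbf z\in\{\pm1\}^m$ be uniform. A noisy $t$-XOR equation consists of a uniform $t$-subset $S\subset[m]$ and a sign $y$ with mean $\theta\prod_{v\in S}z_v$. The following assumption is standard (Feige, 2002; Alekhnovich, 2003). It is supported by sum-of-squares and statistical query lower bounds (Schoenebeck, 2008; Feldman et al., 2015a).

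**Noisy XOR hypothesis.** *Fix $t\ge3$, $\theta\in(0,1)$ and $\delta>0$. No polynomial-time algorithm distinguishes, with advantage bounded away from zero, $m^{t/2-\delta}$ independent equations from equations whose signs are uniform.*

**Conventions.** The integers $K,R\ge2$ are fixed. The letters $C,c$ denote positive constants that depend only on $K$ and $R$ and may change between occurrences. We count real arithmetic operations and treat eigendecomposition as a polynomial-time primitive. For a function of a random index, $\|\cdot\|$ is the $L^2$ norm under the law of that index.

## 3. Model

### 3.1. Coupled Sparse Tensors

Let the modes have sizes $M_1\le\dots\le M_K$. Mode $k$ has a *popularity* distribution $p_k$ on its nodes and a *coupling* $\kappa_k\in[0,1]$. Each node has a *membership* vector $\mathbf u^k_j$ in the probability simplex of $\mathbb R^R$. Set
$$\mathbf a^k_j=R\mathbf u^k_j-\mathbf 1,\qquad \omega^k_{jr}=p_k(j)\,(1+\kappa_ka^k_{jr}).\tag{2}$$
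We require only the normalization $\sum_j\omega^k_{jr}=1$, and draw indices from (1). The embedding of a node is
$$\mathbf x^k_j=(s^k_j,\mathbf u^k_j),\qquad s^k_j=\frac{\nu_kp_k(j)}{1+\nu_kp_k(j)},$$
where $\nu_k\in(0,M_k]$ is a scale. The embedding has $R$ free coordinates.

If every $\kappa_k=1$, then (2) parametrizes all choices of sociabilities, and we obtain Model-II. If every $\kappa_k=0$, the memberships act as intrinsic coordinates, and we obtain Model-I.

The upper bound uses two consequences of (1) and (2).

* **(P1)** The law of $i_k$ is $p_k$, and its conditional law given any other coordinates is at most $Rp_k$. In particular, $P\le R^K\bigotimes_kp_k$. This holds because $\omega^k_{jr}\le Rp_k(j)$.
* **(P2)** Each $\mathbf a^k_j$ lies in the $(R-1)$-dimensional space $\mathbf 1^\perp$. For $k\ne l$,
$$P(i_k=i,\ i_l=j)=p_k(i)p_l(j)\Big(1+\frac{\kappa_k\kappa_l}{R}\langle\mathbf a^k_i,\mathbf a^l_j\rangle\Big).$$

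We observe i.i.d. entries $(\mathbf i,y)$, where $y\in[-1,1]$ has an arbitrary law given $\mathbf i$. The loss of a predictor $g$ is $\mathcal L(g)=\mathbb E(y-g(\mathbf i))^2$.

Let $\mathcal F_L$ be the class of $[-1,1]$-valued functions of $K$ embeddings that are $L$-Lipschitz in the $\ell_1$ norm. We identify $f\in\mathcal F_L$ with the predictor $\mathbf i\mapsto f(\mathbf x^1_{i_1},\dots,\mathbf x^K_{i_K})$. The learner knows $R$, $M_k$, $\kappa_k$ and $\nu_k$. It does not know the popularities, the memberships or the link.

### 3.2. The Number of Entries Needed

Put $\rho_k=\sqrt{M_k}/\kappa_k^2$, with $\rho_k=\infty$ if $\kappa_k=0$. The product $\rho_k\rho_l$ is the sample size at which a dependence between modes $k$ and $l$ becomes visible. For a set $H$ of modes, let $\rho_{(1)}\le\rho_{(2)}\le\cdots$ list the numbers $\rho_k$ with $k\in H$. Define
$$V(H)=\prod_{k\in H}\sqrt{M_k},\qquad T(H)=\begin{cases}\rho_{(R-1)}\,\rho_{(R)}&\text{if }|H|\ge R,\\ \infty&\text{otherwise.}\end{cases}$$
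Roughly, $V(H)$ entries are enough to learn the modes in $H$ from the values, while $T(H)$ entries force the indices to reveal one of them. The threshold is
$$\boxed{\,N^*=\max\Big\{M_K,\ \max_{H\subset[K]}\min\{V(H),T(H)\}\Big\}.}\tag{3}$$

**Theorem 3.1.** *Let $L\ge1$ and $0<\epsilon\le1/2$. There is an algorithm that uses $(L/\epsilon)^CN^*$ entries and runs in time polynomial in $M_K$ and $L/\epsilon$. For every instance of the model in Sec. 3.1, with probability at least $9/10$, it returns a predictor $\hat f$ with*
$$\mathcal L(\hat f)\le\inf_{f\in\mathcal F_L}\mathcal L(f)+\epsilon.\tag{4}$$

All proofs are in the supplementary material. If $\mathbb E[y\mid\mathbf i]=f\in\mathcal F_L$, then (4) says that $\mathbb E(\hat f-f)^2\le\epsilon$. Additive noise of bounded variance is handled by clipping $y$ at $\pm1/\epsilon$ and rescaling, since clipping moves the conditional mean by $O(\epsilon)$.

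The bound improves when the memberships vary in all directions. Let $N_2^*$ be (3) with $R$ replaced by $2$ in the definition of $T$.

**Corollary 3.1.1.** *Suppose that $\|\langle\mathbf v,\mathbf a^k\rangle\|\ge\lambda_0\in(0,1]$ for every mode $k$ and every unit vector $\mathbf v\perp\mathbf 1$, with $\lambda_0$ known. Then $(L/(\epsilon\lambda_0))^CN_2^*$ entries suffice in Theorem 3.1, and the time is also polynomial in $1/\lambda_0$. In Model-II, $N_2^*=M_K$.*

This applies to Model-II with its original prior, infinitely many nodes, and a link that acts on log-sociabilities.

**Corollary 3.1.2.** *Let the sequences $(\omega^k_{jr})_{j\ge1}$ be independent $\mathrm{GEM}(\beta)$ with $\beta$ known, draw indices from (1), and let $|y|\le1$. Fix $L$ and $\epsilon$ as above, and let $\beta$ be sufficiently large. From $(L/\epsilon)^C\beta$ entries, a polynomial-time algorithm returns a predictor whose loss is within $\epsilon$ of that of the best $[-1,1]$-valued $L$-Lipschitz function of the log-sociabilities. It succeeds with probability at least $4/5$ over the prior and the data.*

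The next theorem shows that (3) has the right exponent.

**Theorem 3.2.** *Let $M_k=\lceil n^{\alpha_k}\rceil$ and $\kappa_k=n^{-\beta_k}$, with fixed $\alpha_k>0$ and $\beta_k\in[0,\infty]$. Write $N^*=\Theta(n^e)$ and fix $\delta>0$. Under the noisy XOR hypothesis, no polynomial-time algorithm that uses $n^{e-\delta}$ entries attains (4) with $L=1$, $\epsilon=1/(20R^2)$ and probability $2/3$ on all instances, for all large $n$. This holds even if the popularities and the link are known and $\mathbb E[y\mid\mathbf i]$ is a rank-one tensor.*

Everything in (3) beyond $M_K$ is a computational cost. Indeed, rounding the embeddings and the link gives a finite class of predictors whose logarithmic size is at most $(L/\epsilon)^CM_K$. By Hoeffding's inequality, exhaustive search over this class attains (4) from $(L/\epsilon)^CM_K$ entries, for any couplings.

## 4. Algorithm

The algorithm first groups the nodes using the indices alone, and then fits the values. Both stages use one subroutine. It learns the row space of a weak signal in a wide matrix, without learning the columns.

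The subroutine draws i.i.d. triples $(i,j,\zeta)$. The *row* $i\in[M]$ is a node of one mode and has law $p$. The *column* $j\in\mathcal J$ is a possibly empty tuple of nodes from other modes, distributed as the corresponding marginal of $P$. The *mark* $\zeta$ lies in $[-1,1]$. Let $\boldsymbol\alpha_j=\mathbb E[\zeta\mathbf e_i\mid j]\in\mathbb R^M$.

**Lemma 4.1.** *Suppose that $|\alpha_j(i)|\le R\sigma p(i)$ for all $i,j$, with $\sigma\in(0,1]$ known. Let $\eta\le1/2$. From*
$$\eta^{-C}\Big(M_K+\sigma^{-2}\big(M+\sqrt{M|\mathcal J|}\big)\Big)$$
*triples, one can compute in polynomial time a list $\Phi$ of at most $\eta^{-C}$ functions on $[M]$, each bounded by $\eta^{-C}$. With probability at least $1-\eta$:*

*(a) $|\Phi|\le\dim\operatorname{span}\{\boldsymbol\alpha_j\}$, and the Gram matrix of $\Phi$ in $L^2(p)$ is at least $\mathbf I/2$;*

*(b) for every $h$ orthogonal to $\Phi$ in $L^2(p)$ and every function $\chi$ of the column,*
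$$|\mathbb E[\zeta h(i)\chi(j)]|\le\eta\sigma\|h\|\|\chi\|.$$

**Grouping the nodes.** Call modes $k<l$ *linked* if $\rho_k\rho_l\le N^*$. For a linked pair, we generate a triple by tossing a fair coin. On heads, we take $(i_k,i_l)$ from one entry and set $\zeta=1$. On tails, we take them from two independent entries and set $\zeta=-1$. By (P2),
$$\alpha_j(i)=\frac{\sigma}{2R}\,p_k(i)\langle\mathbf a^k_i,\mathbf a^l_j\rangle,\qquad\sigma=\kappa_k\kappa_l.\tag{5}$$
Since $\|\mathbf a\|_2\le R$, Lemma 4.1 applies. It returns a list $\Phi_{kl}$ of at most $R-1$ functions, and we abort if the list is longer. Because $M_k\le M_l$, the cost is $\eta^{-C}N^*$ entries.

We also form the plug-in estimate $\hat s^k$ of $s^k$ from $\lceil M_k/\eta^4\rceil$ entries. We round $\hat s^k$ and all functions in the lists $\Phi_{kl}$ down to multiples of $\eta$. Nodes of mode $k$ with the same rounded values form a *cell*. Each mode has at most $\eta^{-C}$ cells.

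**Lemma 4.2.** *With probability at least $1-C\eta$, there is a set $H$ of modes with $V(H)\le N^*$ and the following property. For each $k\notin H$, some embedding $\bar{\mathbf x}^k$ that is constant on cells satisfies $\mathbb E\|\mathbf x^k-\bar{\mathbf x}^k\|_1\le C\sqrt\eta$.*

The algorithm does not need to know $H$, because it can try every set with $V(H)\le N^*$.

**Fitting the values.** We build the cells with $\eta=c(\epsilon/L)^2$. For a current predictor $\hat f$ with values in $[-1,1]$, let $\zeta=(y-\hat f(\mathbf i))/2$.

**Lemma 4.3.** *Suppose that the conclusion of Lemma 4.2 holds. There is $\gamma=(\epsilon/L)^C\le\epsilon/8$ with the following property. From $(L/\epsilon)^CN^*$ fresh entries, one can compute in polynomial time a list of at most $(L/\epsilon)^C$ functions of $\mathbf i$, each bounded by $1$. If $|\mathbb E[\zeta f]|>\epsilon/8$ for some $f\in\mathcal F_L$, then with probability at least $1/2$ some listed $g$ has $|\mathbb E[\zeta g]|>\gamma$.*

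Starting from $\hat f=0$, we repeat the following steps for at most $2/\gamma^2$ rounds.

1. Run Lemma 4.3 independently $\lceil\log_2(80/\gamma^2)\rceil$ times. Pool the lists and add $\hat f$.
2. Use fresh entries to estimate $\mathbb E[\zeta g]$ within $\gamma/4$ for every listed $g$.
3. If some estimate has absolute value at least $3\gamma/4$, replace $\hat f$ by $\hat f\pm\gamma g$, with the sign of the estimate, and clip to $[-1,1]$. Otherwise return $\hat f$.

**Algorithm Complexity:** There are $(L/\epsilon)^C$ calls to Lemma 4.1. Each uses $(L/\epsilon)^CN^*$ entries and solves one semidefinite program of dimension at most $M_K$. Since $N^*\le M_K^{K/2}$, the total time is polynomial. We have not optimized $C$.

## 5. Related Work

NEST extends the sparse graphs of Caron and Fox (2017) to tensors. Tillinghast et al. (2022) proposed a hierarchical version, and Wang et al. (2022) bounded the sparsity ratio. These guarantees concern the prior rather than prediction.

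Under uniform sampling, polynomial-time completion from about $M^{K/2}$ entries is due to Barak and Moitra (2016) and Montanari and Sun (2018), among others. Lee and Wang (2021) treat nonparametric completion through sign series. Yu and Xi (2022) reach nearly linear sample size by collapsing the tensor to matrices, given suitable side information for each mode. Theorem 3.1 needs no side information and allows the pairwise marginals to miss some modes entirely.

For informative sampling, Yang et al. (2021) estimate the propensities of a tensor and reweight by them. The closest idea to ours is that of Jedra et al. (2023), who use latent factors shared by the mask and the values to improve error rates in matrix completion. Matrices have no $M^{K/2}$ barrier. We know of no earlier result that gives the polynomial-time exponent for tensors with shared factors.

Estimating the index distribution (1) is a separate problem (Jain and Orlitsky, 2020; Tang et al., 2026). The standard results on recovering its factors need rank conditions (Allman et al., 2009; Anandkumar et al., 2014), which Theorem 3.1 avoids. Orthogonality among the coordinates of a product mixture also appears in the moment-matching analysis of Chen and Moitra (2019).

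Several of our tools are borrowed. Splitting heavy nodes is from Diakonikolas and Kane (2016). One-sided estimation from pairs of observations appears in Feldman et al. (2015b), Florescu and Perkins (2016), and Montanari and Sun (2018). Denoising by Grothendieck's inequality follows Guédon and Vershynin (2016). The residual updates are those of multiaccuracy boosting (Hébert-Johnson et al., 2018). The lower bound uses the second moment method (Ingster and Suslina, 2003) and the connection between XOR and completion (Barak and Moitra, 2016).

## 6. Examples

The table evaluates (3) in four cases.

| Setting | $N^*$ |
|---|---|
| Model-I | $\max\{M_K,\sqrt{M_1\cdots M_K}\}$ |
| Model-II, with $d=\min(K,R-1)$ | $\max\{M_K,\sqrt{M_{K-d+1}\cdots M_K}\}$ |
| Equal sizes, common coupling $\kappa$ | $\min\{M^{K/2},\max(M\kappa^{-4},M^{(R-1)/2})\}$ |
| Equal sizes, $z$ uncoupled modes, the rest fully coupled | $M^{\max\{2,\min(K,z+R-1)\}/2}$ |

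For instance, with $K=6$ and $R=3$, the threshold is $M^3$ in Model-I and $M$ in Model-II. The coupling can also be very weak and still help. If $K\ge\max(R,3)$, any $\kappa=M^{-b}$ with $b<(K-2)/8$ lowers the exponent below $K/2$.

Our loss is measured on a new entry from $P$. If every $\kappa_k\le1/2$ and $p_k\ge c/M_k$, then $P$ dominates a constant multiple of the uniform distribution. In the well-specified case, Theorem 3.1 then recovers the whole tensor in normalized Frobenius norm.

## 7. Conclusion

For fixed order and embedding dimension, formula (3) gives the number of entries that suffices for efficient nonparametric prediction in the coupled model. Its exponent is optimal under the noisy XOR hypothesis. Coupling the indices to the embeddings leaves the statistical exponent unchanged, but it can remove most or all of the computational gap. The dependence on the accuracy remains far from practical and is left open.

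# Supplementary Material

Write $\|A\|_{\infty\to1}$ for the maximum of $\mathbf h^\top A\mathbf h'$ over sign vectors $\mathbf h,\mathbf h'$. We use two standard inequalities.

**Grothendieck's inequality.** If $F$ is positive semidefinite with diagonal at most $D$, then $|\langle F,A\rangle|\le2D\|A\|_{\infty\to1}$, where $\langle F,A\rangle=\sum_{i,i'}F_{ii'}A_{ii'}$.

**Bernstein's maximal inequality** (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6). Consider $Q$ sums $\sum_jZ_j$. Suppose each has independent terms with $\sum_j\mathbb E|Z_j|^m\le\frac12m!\,Wb^{m-2}$ for all $m\ge2$. Then the expected maximum of the centered sums is at most $\sqrt{2W\log Q}+b\log Q$.

## A. Proof of Lemma 4.1

Set $\delta=\eta^2/(4R^2)$, $\lambda=\eta^{C_1}$ and $\tau=\eta^{C_2}$. We choose $C_1$ large, and then $C_2$ much larger. The constants $C$ in Steps 1–4 do not depend on these choices.

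**Step 1: flattening the columns.** For each mode $l$ that occurs in $\mathcal J$, draw a separate sample of $\mathrm{Poisson}(M_l)$ triples. Give each node of that mode one copy, plus one for each time it appears. In all later triples, replace the node by a uniformly chosen copy.

The expected number of copies in mode $l$ is $2M_l$. Since $\mathbb E(1+\mathrm{Poisson}(x))^{-1}\le1/x$, the new marginal $p_l'$ satisfies $\mathbb E\sum_vp_l'(v)^2\le1/M_l$. By (P1), the new column law $q$ is at most $R^K\bigotimes_lp_l'$. Markov's inequality now shows that, with probability at least $1-\eta/4$, there are at most $C|\mathcal J|/\eta$ columns and $\sum_jq_j^2\le C/(\eta|\mathcal J|)$. Condition on this event.

Next, append an independent uniform label to the column, using the fewest labels that give at least $M/\tau^2$ columns. The final number $J$ of columns and their law $q$ satisfy
$$\frac M{\tau^2}\le J\le\frac M{\tau^2}+\frac{C|\mathcal J|}{\eta},\qquad\sum_jq_j^2\le\frac BJ,\qquad B=C\eta^{-2}.\tag{6}$$
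A copy of a column has the same vector $\boldsymbol\alpha_j$ as the original. So it suffices to prove the lemma for the new columns.

**Step 2: estimating a Gram matrix.** Draw $\mathrm{Poisson}(N)$ triples, where $N=\sqrt{MJ}/(\tau\sigma^2)$. Put
$$\mu=N/J,\qquad t=\max\{1,\lfloor\delta\mu/4\rfloor\},\qquad J_0=J\min(1,\mu^2).$$
Both $J$ and $N^2/J$ are at least $M/\tau^2$, and $t\ge\frac\delta8\max(1,\mu)$. Hence
$$\sqrt{M/J_0}\le\tau,\qquad t^{-1}\sqrt{M/J_0}\le\frac{8\sqrt{MJ}}{\delta N}=\frac{8\tau\sigma^2}{\delta}.\tag{7}$$

Keep a column if it receives at least $2t$ triples, and let $\pi_j$ be the probability of this event. For a kept column, let $\hat{\boldsymbol\alpha}_j$ and $\hat{\boldsymbol\alpha}_j'$ be the averages of $\zeta\mathbf e_i$ over its first $t$ and its next $t$ triples. Define
$$\hat G=\frac1{J_0}\sum_{j\text{ kept}}\hat{\boldsymbol\alpha}_j\hat{\boldsymbol\alpha}_j'^{\top},\qquad G=\mathbb E\hat G=\frac1{J_0}\sum_j\pi_j\boldsymbol\alpha_j\boldsymbol\alpha_j^\top.$$
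Since $\pi_j\le\min(1,N^2q_j^2)$, (6) gives $\sum_j\pi_j\le BJ_0$.

Fix sign vectors $\mathbf h,\mathbf h'$ and let $v=\sigma^2+1/t$. Given that column $j$ is kept, $\mathbf h^\top\hat{\boldsymbol\alpha}_j$ and $\mathbf h'^\top\hat{\boldsymbol\alpha}'_j$ are independent. Each is an average of $t$ independent variables in $[-1,1]$ whose mean is at most $R\sigma$ in absolute value. By Hoeffding's inequality, each has $m$-th absolute moment at most $(Cmv)^{m/2}$.

The contribution $Z_j$ of column $j$ to $J_0\mathbf h^\top\hat G\mathbf h'$ therefore satisfies $\mathbb E|Z_j|^m\le\pi_jm!(Cv)^m$. Different columns are independent because the sample size is Poisson. Bernstein's maximal inequality over the $4^M$ pairs $(\mathbf h,\mathbf h')$, followed by (7), yields
$$\mathbb E\|\hat G-G\|_{\infty\to1}\le\frac{Cv\big(\sqrt{BJ_0M}+M\big)}{J_0}\le\frac{C\sqrt B\,\tau\sigma^2}{\delta}.\tag{8}$$

**Step 3: denoising.** Let $\Gamma_{ii'}=G_{ii'}/(\sigma^2p(i)p(i'))$, with $0/0=0$. This matrix is positive semidefinite, and its entries are bounded by $D=R^2B$.

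Let $\hat p$ be the empirical law of $\lceil M/\tau^2\rceil$ new rows, so that $\mathbb E\|\hat p-p\|_1\le\tau$. Define $A_{ii'}=\hat G_{ii'}/\sigma^2-\hat p(i)\hat p(i')\Gamma_{ii'}$. By (8) and Markov's inequality, with probability at least $1-\eta/2$,
$$\|\hat p-p\|_1\le\frac{4\tau}\eta,\qquad\|A\|_{\infty\to1}\le\frac{\|\hat G-G\|_{\infty\to1}}{\sigma^2}+2D\|\hat p-p\|_1\le\tau\eta^{-C}.$$

Among positive semidefinite matrices with diagonal at most $D$, let $F$ minimize the convex function
$$\|F\|^2_{L^2(\hat p\otimes\hat p)}-2\langle F,\hat G\rangle/\sigma^2$$
up to an additive error $\tau$. Up to a constant, this function equals $\|F-\Gamma\|^2_{L^2(\hat p\otimes\hat p)}-2\langle F,A\rangle$. The matrix $\Gamma$ is feasible, so Grothendieck's inequality gives
$$\|F-\Gamma\|^2_{L^2(\hat p\otimes\hat p)}\le2\langle F-\Gamma,A\rangle+\tau\le\tau\eta^{-C}\le\lambda^2.\tag{9}$$

Diagonalize $F=\sum_m\lambda_m\phi_m\otimes\phi_m$ as a kernel on $L^2(\hat p)$. Extend each $\phi_m$ by zero outside the support of $\hat p$, and output $\Phi=\{\phi_m:\lambda_m>\lambda\}$. The bound on the diagonal gives $\sum_{\phi\in\Phi}\phi(i)^2\le D/\lambda$ for all $i$. This bounds both the length of the list and the size of its members.

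The Gram matrix of $\Phi$ in $L^2(p)$ differs from $\mathbf I$ by at most $(D/\lambda)\|\hat p-p\|_1\le1/2$ in operator norm. By (9) and Weyl's inequality, $|\Phi|\le\operatorname{rank}\Gamma\le\dim\operatorname{span}\{\boldsymbol\alpha_j\}$. This proves (a).

Let $F_0=\sum_{\lambda_m>\lambda}\lambda_m\phi_m\otimes\phi_m$. Its entries are bounded by $D$, and $\|F-F_0\|^2_{L^2(\hat p\otimes\hat p)}\le D\lambda$. Consequently,
$$\|\Gamma-F_0\|^2_{L^2(p\otimes p)}\le2\lambda^2+2D\lambda+8D^2\|\hat p-p\|_1\le5D\lambda.$$
If $h$ is orthogonal to $\Phi$ in $L^2(p)$, it follows that
$$h^\top Gh=\sigma^2\langle h\otimes h,\Gamma-F_0\rangle_{L^2(p\otimes p)}\le\sigma^2\sqrt{5D\lambda}\,\|h\|^2.\tag{10}$$

**Step 4: returning to the column law.** Call $j$ *typical* if $\delta/J\le q_j\le B/(\delta J)$. By (6), the other columns have total mass at most $2\delta$.

Let $j$ be typical. If $\delta\mu\ge4$, its Poisson count has mean at least $4t$, so $\pi_j\ge1/2$. Otherwise $t=1$, and $\pi_j\ge e^{-4}(\delta\mu)^2/2$. In both cases $\pi_j\ge c\delta^2J_0/J$, so $q_j\le CB\delta^{-3}\pi_j/J_0$.

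Every column satisfies $|h^\top\boldsymbol\alpha_j|\le R\sigma\|h\|$. Together with (10), this gives
$$\sum_jq_j(h^\top\boldsymbol\alpha_j)^2\le\big(2\delta R^2+CB\delta^{-3}\sqrt{5D\lambda}\big)\sigma^2\|h\|^2\le\eta^2\sigma^2\|h\|^2.$$
Since $\mathbb E[\zeta h(i)\chi(j)]=\sum_jq_j\chi(j)\,h^\top\boldsymbol\alpha_j$, the Cauchy–Schwarz inequality proves (b).

Finally, return the empty list if Step 1 produces too many columns, or if a Poisson sample size exceeds $C/\eta$ times its mean. The second event has probability at most $\eta/4$. The total failure probability is at most $\eta$, and (6) gives the stated sample size. ∎

## B. Proof of Lemma 4.2

With probability at least $1-C\eta$, all calls to Lemma 4.1 succeed and all empirical marginals satisfy $\|\hat p_k-p_k\|_1\le\eta$. Assume this. Since
$$|s^k_j-\hat s^k_j|\le\frac{\nu_k|p_k(j)-\hat p_k(j)|}{1+\nu_kp_k(j)},$$
we have $\mathbb E|s^k-\hat s^k|\le\eta$.

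Let $\mathbf d^k=\mathbf a^k-\mathbb E[\mathbf a^k\mid\text{cell}]$ be the part of the membership that the cells miss. Let $\ell_k^2$ be the largest eigenvalue of $\mathbb E[\mathbf d^k\mathbf d^{k\top}]$. If $\ell_k>0$, choose a unit eigenvector $\mathbf v_k\in\mathbf 1^\perp$ for it, and put $h_k=\langle\mathbf v_k,\mathbf d^k\rangle/\ell_k$. Then $h_k$ has norm one and mean zero on each cell, and
$$\mathbb E[h_k\mathbf a^k]=\mathbb E[h_k\mathbf d^k]=\ell_k\mathbf v_k.$$

Let $k<l$ be linked, with $\ell_k>0$. By (5),
$$\mathbb E[\zeta h(i)\chi(j)]=\frac\sigma{2R}\big\langle\mathbb E[h\mathbf a^k],\mathbb E[\chi\mathbf a^l]\big\rangle,$$
and this bilinear form has norm at most $R\sigma$.

Each $\phi\in\Phi_{kl}$ varies by at most $\eta$ on a cell, so $|\mathbb E[h_k\phi]|\le\eta$. By Lemma 4.1(a), the projection of $h_k$ onto the span of $\Phi_{kl}$ has norm at most $\sqrt{2R}\,\eta$. Applying Lemma 4.1(b) to the rest of $h_k$, we obtain a constant $C_0$ such that
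$$\ell_k\big|\langle\mathbf v_k,\mathbb E[\chi\mathbf a^l]\rangle\big|\le C_0\eta\|\chi\|\qquad\text{for all }\chi.\tag{11}$$

Define $H=\{k:\ell_k^2>RC_0\eta\}$. If $k,l\in H$ are linked, then (11) with $\chi=h_l$ gives $|\langle\mathbf v_k,\mathbf v_l\rangle|<1/R$.

Suppose that $T(H)\le N^*$. Then the $R$ modes of $H$ with the smallest $\rho_k$ are pairwise linked. The Gram matrix of their vectors $\mathbf v_k$ is strictly diagonally dominant, so these $R$ vectors are linearly independent. This is impossible in $\mathbf 1^\perp$. Hence $T(H)>N^*$, and (3) forces $V(H)\le N^*$.

For $k\notin H$, let $\bar{\mathbf x}^k$ consist of the rounded $\hat s^k$ and $\mathbb E[\mathbf u^k\mid\text{cell}]$. Then $\mathbb E\|\mathbf x^k-\bar{\mathbf x}^k\|_1\le2\eta+\ell_k\le C\sqrt\eta$. ∎

## C. Proofs of Lemma 4.3 and Theorem 3.1

**Proof of Lemma 4.3.** For a set $H$, an *$H$-block* is a set of indices $\mathcal B$ obtained by fixing one cell in each mode outside $H$.

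Take $H$ from Lemma 4.2 and any $f\in\mathcal F_L$. Replace $\mathbf x^k$ by $\bar{\mathbf x}^k$ for $k\notin H$, and by the nearest point of a $c\epsilon/L$-net for $k\in H$. This changes $f$ by at most $\epsilon/16$ in $L^1(P)$. The result is a combination, with coefficients in $[-1,1]$, of at most $Q=(L/\epsilon)^C$ functions
$$1_{\mathcal B}(\mathbf i)\prod_{k\in H}g_k(i_k),$$
where $\mathcal B$ is an $H$-block and each $g_k$ is an indicator. If $|\mathbb E[\zeta f]|>\epsilon/8$, one of these functions satisfies
$$\Big|\mathbb E\Big[\zeta1_{\mathcal B}\prod_{k\in H}g_k\Big]\Big|\ge\gamma_0:=\frac\epsilon{16Q}.\tag{12}$$

The algorithm goes through every $H$ with $V(H)\le N^*$, every $H$-block $\mathcal B$ and every $k\in H$. It applies Lemma 4.1 to the triples $(i_k,\mathbf i_{H\setminus\{k\}},\zeta1_{\mathcal B})$, with $\sigma=1$ and accuracy $\eta'=\gamma_0/(2KR^{K/2})$. The hypothesis of that lemma follows from (P1). Each call costs $(L/\epsilon)^CN^*$ entries, because $\sqrt{M|\mathcal J|}=V(H)$.

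Given the resulting lists $\Phi_k$, the algorithm outputs all products
$$1_{\mathcal B}\prod_{k\in H}\frac{\phi_k}{\|\phi_k\|_\infty},\qquad\phi_k\in\Phi_k.$$

For the pair $(H,\mathcal B)$ in (12), all $|H|$ calls succeed with probability at least $1-K\eta'\ge1/2$. Assume they do. Replace the functions $g_k$, one at a time, by their orthogonal projections onto $\operatorname{span}\Phi_k$ in $L^2(p_k)$. Every factor keeps norm at most one. By (P1), the product of the other factors has norm at most $R^{K/2}$. Lemma 4.1(b) then shows that each replacement changes the expectation by at most $R^{K/2}\eta'$.

After all replacements, the left side of (12) is still at least $\gamma_0/2$. By Lemma 4.1(a), the coefficients of each projection are at most $\sqrt2$ in absolute value. Expanding the product and using the bounds on the lists, we find an output $g$ with $|\mathbb E[\zeta g]|\ge\gamma_0\eta'^{\,C}$. Any smaller $\gamma$ of the stated form works. ∎

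**Proof of Theorem 3.1.** Choose the constant in $\eta=c(\epsilon/L)^2$ so that Lemma 4.2 fails with probability at most $1/20$.

In each round, all repetitions of Lemma 4.3 fail together with probability at most $\gamma^2/80$. By Hoeffding's inequality, $(L/\epsilon)^C$ entries make all estimates in the round accurate except with probability $\gamma^2/80$. Over $2/\gamma^2$ rounds, these failures have total probability at most $1/20$. Assume that no failure occurs.

An update uses a function $g$ with $|\mathbb E[\zeta g]|\ge\gamma/2$ and has the correct sign. It changes the loss by at most $-4\gamma\cdot\gamma/2+\gamma^2=-\gamma^2$, and clipping cannot increase the loss. The initial loss is at most one, so the algorithm stops within $1+\gamma^{-2}$ rounds.

When it stops, every listed $g$ has $|\mathbb E[\zeta g]|\le\gamma$. Thus $|\mathbb E[\zeta\hat f]|\le\epsilon/8$. By Lemma 4.3, also $|\mathbb E[\zeta f]|\le\epsilon/8$ for all $f\in\mathcal F_L$. Therefore
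$$\mathcal L(\hat f)-\mathcal L(f)=4\,\mathbb E[\zeta(f-\hat f)]-\mathbb E(f-\hat f)^2\le\epsilon.\qquad∎$$

## D. Proofs of the Corollaries

**Proof of Corollary 3.1.1.** Run the algorithm with $N_2^*$ in place of $N^*$, and with $\eta$ also smaller than $\lambda_0^2/C_0$. For linked $k<l$ with $\ell_k>0$, take $\chi=\langle\mathbf v_k,\mathbf a^l\rangle$ in (11). This gives $\ell_k\lambda_0\le C_0\eta$, so $\ell_k^2\le C_0\eta$ and $k\notin H$. Hence $H$ contains no linked pair, which implies $V(H)\le N_2^*$. The rest of the proof is unchanged.

In Model-II, $\rho_k\rho_l\le M_K$ for every pair, so $N_2^*=M_K$. ∎

**Proof of Corollary 3.1.2.** Let $\epsilon_1=c\epsilon$ and $m=\lceil\beta\log(1/\epsilon_1)\rceil$. We work in one mode and drop $k$.

The stick-breaking fractions can be written as $1-e^{-E_{jr}/\beta}$, with independent standard exponentials $E_{jr}$. As $\beta\to\infty$, the law of large numbers gives, in probability and uniformly in $j\le m$,
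$$\beta\omega_{jr}=(1+o(1))\,e^{-j/\beta}E_{jr}.$$
The following statements therefore hold with probability tending to one.

1. The nodes $j>m$ have total popularity $\epsilon_1+o(1)$.
2. The nodes $j\le m$ with some $E_{jr}\notin[\epsilon_1,1/\epsilon_1]$ have total popularity $O(\epsilon_1)$.
3. Fix a small $c_0=c_0(R)$. For each $r$, the nodes $j\le\beta$ with $E_{jr}\in[1,2]$ and $E_{jr'}\le c_0$ for all $r'\ne r$ have total popularity bounded below by a constant.

The memberships in item 3 are close to the $r$-th vertex of the simplex. A unit vector $\mathbf v\perp\mathbf 1$ has some $|v_r|\ge R^{-1/2}$, and $\langle\mathbf v,\mathbf a\rangle=R\langle\mathbf v,\mathbf u\rangle$. So the condition of Corollary 3.1.1 holds with a constant $\lambda_0$.

Take $\nu=\beta$, so that $\log(\beta\omega_{jr})=\log(Ru_{jr})+\log\frac{s_j}{1-s_j}$. Outside the nodes in items 1 and 2, $\beta\omega_{jr}\in[\epsilon_1^2/2,2/\epsilon_1]$. On this range the log-sociabilities are $\epsilon_1^{-C}$-Lipschitz functions of the embedding. By Lipschitz extension and clipping, each competing link agrees with a member of $\mathcal F_{L\epsilon_1^{-C}}$ outside a set of indices of probability $O(\epsilon_1)$.

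Now draw $N_0=\lceil m/\epsilon_1\rceil$ entries, and merge the unseen nodes of each mode into one node. Their expected total popularity is at most $\epsilon_1+o(1)+m/N_0$. With probability at least $0.95$, it is therefore $O(\epsilon_1)$ in every mode.

Give the merged node the sum of the sociabilities it replaces. The result is an instance of Model-II with $M_k=N_0+1$, after padding with nodes of zero popularity. Merging changes each loss and each second moment by $O(\epsilon_1)$. Corollary 3.1.1 with accuracy $\epsilon/2$ completes the proof. ∎

## E. Proof of Theorem 3.2

We store a secret in the *length* of each vector $\mathbf a^k_j$ and give the vector an independent random *sign*. The values depend only on the lengths. After averaging over the signs, the indices are statistically indistinguishable from uniform ones.

**The instances.** For $c=1,\dots,R-1$, let
$$\mathbf b_c=\Big(0,\dots,0,-1,\tfrac1{R-c},\dots,\tfrac1{R-c}\Big)\in\mathbb R^R,$$
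with $-1$ in position $c$. Each $\mathbf b_c$ has sum zero and sup norm one. If $c<c'$, then $\mathbf b_c$ is constant on the support of $\mathbf b_{c'}$. Hence the entrywise product of any nonempty family of distinct $\mathbf b_c$ has sum zero.

Fix a set $H$ and order it by increasing $\rho_k$. Give its $d$-th mode the *color* $c(k)=\min(d,R-1)$. Two modes of the same color then satisfy
$$\rho_k\rho_l\ge T(H).\tag{13}$$

For $k\in H$, take a set $\mathcal V_k$ with $2|\mathcal V_k|\le M_k$, a secret $z_k:\mathcal V_k\to\{\pm1\}$, and auxiliary signs $g_k:\mathcal V_k\to\{\pm1\}$. Let $p_k$ be uniform on the nodes $(v,w)\in\mathcal V_k\times\{\pm1\}$, and set
$$\mathbf a^k_{(v,w)}=\xi^k_{(v,w)}\mathbf b_{c(k)},\qquad\xi^k_{(v,w)}=w\,g_k(v)\,1\{z_k(v)=1\}.$$
These are valid memberships, and the symmetry in $w$ gives the normalization in (2). In each mode outside $H$, put all popularity on one node with $\mathbf a=\mathbf 0$.

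Let $\theta=1/(2R)$, and use the link
$$f=\theta\prod_{k\in H}\Big(2\min\{1,\|R\mathbf u^k-\mathbf 1\|_\infty\}-1\Big)\in\mathcal F_1.$$
At the nodes $(v_k,w_k)$, it equals $\theta\prod_{k\in H}z_k(v_k)$. This is a rank-one tensor that does not depend on the signs $g=(g_k)$. Let $y\in\{\pm1\}$ have conditional mean $f$. We may assume that the learner's output lies in $[-1,1]$.

Let $U=\bigotimes_kp_k$. The index law $P_g$ has density
$$\frac{dP_g}{dU}(\mathbf i)=\sum_{S\subset H}m_S\prod_{k\in S}\kappa_k\xi^k_{i_k},\qquad m_S=\frac1R\sum_r\prod_{k\in S}b_{c(k),r}.\tag{14}$$
Here $m_\emptyset=1$ and $|m_S|\le1$. A nonempty $S$ has $m_S=0$ unless it contains two modes of the same color.

**The case $e=\max_k\alpha_k$.** Take $H=\{K\}$, $|\mathcal V_K|=\lfloor M_K/2\rfloor$ and a uniform secret. Then $P_g=U$. A sample of $n^{e-\delta}$ entries touches only a fraction $o(1)$ of $\mathcal V_K$. On the rest, the values $f=\pm\theta$ are independent of each other and of the data. By Hoeffding's inequality, every estimator has $\mathbb E(\hat f-f)^2\ge\theta^2-o(1)>1/(20R^2)$ with probability tending to one. This case needs no computational assumption.

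**The case $e>\max_k\alpha_k$.** By (3), there is a fixed set $H$ for which both $V(H)$ and $T(H)$ are $\Omega(n^e)$. Choose $0<\gamma<\min\{\delta/(2K),\min_k\alpha_k/4\}$. For a large integer $m$, set
$$n=\lceil m^{1/\gamma}\rceil,\qquad t_k=\lceil\alpha_k/\gamma\rceil-1,\qquad t=\sum_{k\in H}t_k,\qquad\mathcal V_k=[m]^{t_k}.$$
Then $t\ge3$, $2|\mathcal V_k|\le M_k$ and $|\mathcal V_k|=\Omega(M_kn^{-\gamma})$. In particular, $N=\lfloor n^{e-\delta}\rfloor=o(m^{t/2-1})$. For two modes $k,l$ of the same color, (13) gives
$$\kappa_k^2\kappa_l^2\le\frac{M_K}{T(H)}\to0,\qquad\frac{N\kappa_k^2\kappa_l^2}{\sqrt{|\mathcal V_k||\mathcal V_l|}}=O(n^{\gamma-\delta})\to0.\tag{15}$$

*The indices look uniform.* Fix the secrets, and let $g,g'$ be independent and uniform. Put
$$o_k=\frac1{|\mathcal V_k|}\sum_{v:\,z_k(v)=1}g_k(v)g_k'(v),\qquad Z_k=\sqrt{|\mathcal V_k|}\,o_k.$$
The $Z_k$ are independent and 1-subgaussian, and $|o_k|\le1$. Under $U$, the variables $\xi^k_{i_k}$ are independent and centered. So (14) gives
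$$\mathbb E_U\Big[\frac{dP_g}{dU}\frac{dP_{g'}}{dU}\Big]=\sum_Sm_S^2\prod_{k\in S}\kappa_k^2o_k\le1+2^K\sum_{\substack{k<l\\c(k)=c(l)}}\kappa_k^2\kappa_l^2|o_ko_l|.$$
The left side is nonnegative. Raise it to the power $N$ and average over $g,g'$. By (15), there are deterministic $\varepsilon_n\to0$ such that
$$1+\chi^2\big(\mathbb E_gP_g^{\otimes N}\,\big\|\,U^{\otimes N}\big)\le\mathbb E\exp\Big(\varepsilon_n\sum_{k\in H}Z_k^2\Big)\le(1-2\varepsilon_n)^{-K/2}\to1.$$
The law of $y$ given $\mathbf i$ does not depend on $g$. Therefore the law of $N$ entries, averaged over $g$, is within $o(1)$ in total variation of the law of $N$ entries with indices drawn from $U$.

Suppose that the learner in the theorem exists. By (14) and (15), $dP_g/dU\to1$ uniformly. For every $g$, its output therefore satisfies
$$\mathbb E_U(\hat f-f)^2\le\frac{1+o(1)}{20R^2}\le\frac{\theta^2}4\tag{16}$$
with probability at least $2/3$. The event $\mathbb E_U(\hat f-f)^2\le\theta^2/4$ does not involve $g$. It follows that this event has probability at least $2/3-o(1)$ when the learner receives indices drawn from $U$.

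*The reduction.* Take noisy $t$-XOR equations with bias $\theta$ on $tm$ variables. Split the variables into $t$ groups of size $m$, and assign $t_k$ groups to mode $k$. Keep the equations that have one variable in each group. A constant fraction of them is kept, so $m^{t/2-1}$ equations supply all that we need with probability tending to one.

A kept equation specifies independent uniform elements $v_k\in\mathcal V_k$. Append independent uniform signs $w_k$ to form an index, and use the sign of the equation as the value. Define $z_k(v)$ as the product of the secret variables named by $v$. Planted equations then become exactly the entries above, with indices drawn from $U$.

Run the learner on $N$ of these entries. In the planted case, with probability at least $2/3-o(1)$, (16) and the Cauchy–Schwarz inequality give
$$\mathbb E_U[y\hat f]=\mathbb E_U[f\hat f]\ge\theta^2-\theta\cdot\frac\theta2=\frac{\theta^2}2.$$
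If the signs are uniform, then $\mathbb E_U[y\hat f]=0$. A sufficiently large constant number of fresh equations separates these two cases with error at most $1/10$. This distinguishes the two distributions in polynomial time with constant advantage, contradicting the noisy XOR hypothesis. ∎
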